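# PIECEWISE LINEAR PATHS WITH $n$ BOUNDED TURNS ON A GRID: THE CRITICAL GRID STEP AND THE LIMIT CURVES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider polygonal lines that join two given points with at most $n$ turns, each through an angle of at most $\varphi$, and whose corner points lie on the grid $\tau\mathbb Z^d$. We determine how fine the grid must be when $\varphi\to0$ and $n\varphi\to\Phi\in(0,\pi)$. In every dimension $d\ge2$ the grid lines approximate all admissible lines if and only if $\tau\varphi^{-3/2}\to0$ (Theorem 1). In the plane, if $\tau\varphi^{-3/2}\to\sigma\in(0,\infty)$, they converge to the curves whose curvature is at most $1/(c\sigma)$ and satisfies an integral constraint. The optimal costs converge as well (Theorem 2). Here $c$ is an absolute constant, and the limit does not depend on the orientation of the grid. In three dimensions, with free endpoints and no bound on the number of turns, the limit curves at the same scale are those whose tangent is $1/(c\sigma)$-Lipschitz for an explicit metric on the sphere (Theorem 3). This metric has Hausdorff dimension $12/5$. No smooth curve with nonzero curvature and torsion is such a limit.

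**Keywords:** polygonal line, turn angle, grid approximation, bounded curvature, random lattice, Hausdorff dimension, optimization problem.

## Introduction.

In route design one often has to join two points at the least cost by a polygonal line with a limited number of turns, none sharper than a given angle. Nefedov [1] described all such lines in the plane (see [2] for three dimensions) and proposed searching among those whose corner points lie on a square grid of step $\tau$. He proved that for fixed $n$ and $\varphi$ with $n\varphi<\pi$ the grid lines approximate all admissible lines as $\tau\to0$. To use the method one must know how small $\tau$ has to be. We answer this question for routes with many small turns, and we find what the method computes when $\tau$ is not small enough.

Let $d\ge2$. Let $\boldsymbol L$ be a polygonal line in $\mathbb R^d$ with vertices $B^{(0)},\dots,B^{(m+1)}$, consecutive vertices being distinct, and write $m=m(\boldsymbol L)$. We call $\boldsymbol L$ a **$(\tau,\varphi)$-line** if all its turn angles are at most $\varphi$ and $B^{(1)},\dots,B^{(m)}\in\tau\mathbb Z^d$. For $A\ne B$ we introduce three sets:

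- $\boldsymbol P^{(n)}(A,B,\varphi)$, the lines from $A$ to $B$ with $m\le n$ and all turn angles at most $\varphi$;
- $\boldsymbol P^{(n)}_\tau(A,B,\varphi)$, the $(\tau,\varphi)$-lines among them;
- $\boldsymbol K(A,B,\Phi)$, the curves from $A$ to $B$ whose total curvature (the angular variation of the unit tangent) is at most $\Phi$.

Curves are compared by the distance

$$\delta(\gamma_1,\gamma_2)=|\gamma_1(0)-\gamma_2(0)|+\int_0^1|\gamma_1'(t)-\gamma_2'(t)|\,dt,$$

where both are parametrized on $[0,1]$ at constant speed. Sets of curves are compared by the corresponding Hausdorff distance $h_\delta$. Elsewhere $s$ denotes arc length, $T(s)$ the unit tangent and $\kappa(s)$ the curvature.

All limits are taken along a sequence of parameter values, whose index we omit. We put

$$R=\tau\varphi^{-3/2},$$

and in Theorems 1 and 2 we assume that

$$\varphi\to0,\qquad n\varphi\to\Phi\in(0,\pi).\tag{0.1}$$

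**Theorem 1.** *Let $d\ge2$, $A\ne B$, and let (0.1) hold. Then*

$$h_\delta\big(\boldsymbol P^{(n)}(A,B,\varphi),\boldsymbol P^{(n)}_\tau(A,B,\varphi)\big)\to0\iff R\to0.$$

*In this case both sets converge to $\boldsymbol K(A,B,\Phi)$. If $R\to\infty$, then $\boldsymbol P^{(n)}_\tau(A,B,\varphi)$ converges to the single segment $[A,B]$.*

The proof is given in Section 3. Thus the critical grid step is of order $n^{-3/2}$ in every dimension.

To describe the critical case we need the cost of turning on a lattice. Let $\Gamma\subset\mathbb R^2$ be a lattice of covolume 1, and let $I$ be a closed interval of angles with $0<|I|\le\pi$. For a finite set $V\subset\Gamma\setminus\{0\}$ with arguments in $I$, put

$$X(V)=\varphi^{3/2}\sum_{v\in V}|v|,\qquad N(V)=\varphi\operatorname{card}V.$$

The arguments cut $I$ into intervals. Those longer than $\varphi$ are called **long gaps**, and $V$ is a **$\varphi$-net on $I$** if it has none.

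**Lemma 1.** *There exist a constant $c$ and a continuous, convex, strictly decreasing function $g:[c,\infty)\to(1,2]$, independent of $\Gamma$ and $I$, with*

$$\frac{16}{\pi^2}\le c\le\frac{24\sqrt3}{\pi^2},\qquad g(\rho)=1+O(\rho^{-2}),$$

*such that the following hold as $\varphi\to0$.*

1. *If $\varphi$-nets on $I$ satisfy $\limsup X\le\rho|I|$, then $\rho\ge c$ and $\liminf N\ge g(\rho)|I|$.*
2. *For every $\rho>c$ there are $\varphi$-nets on $I$ with $X\to\rho|I|$ and $N\to g(\rho)|I|$.*

The proof is given in Section 2.

Let $0<\sigma<\infty$. For a plane curve with Lipschitz tangent and $|\kappa|\le1/(c\sigma)$ almost everywhere, put

$$e_\sigma(\kappa)=|\kappa|\,g\Big(\frac1{\sigma|\kappa|}\Big),\quad e_\sigma(0)=0,\qquad E_\sigma(\gamma)=\int_\gamma e_\sigma(\kappa)\,ds.$$

Denote by $\boldsymbol K_\sigma(A,B,\Phi)$ the set of such curves from $A$ to $B$ with $E_\sigma(\gamma)\le\Phi$.

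**Theorem 2.** *Let $d=2$, $A\ne B$, let (0.1) hold, and let $R\to\sigma\in(0,\infty)$. Then*

$$h_\delta\big(\boldsymbol P^{(n)}_\tau(A,B,\varphi),\boldsymbol K_\sigma(A,B,\Phi)\big)\to0.$$

*Moreover, for continuous functions $w_0$ and $w_1\ge0$ on $\mathbb R^2$ (the prices of a unit of length and of a turn),*

$$\min_{\boldsymbol L\in\boldsymbol P^{(n)}_\tau}\Big[\int_{\boldsymbol L}w_0\,ds+\varphi\sum_{i=1}^{m(\boldsymbol L)}w_1\big(B^{(i)}\big)\Big]\ \longrightarrow\ \min_{\gamma\in\boldsymbol K_\sigma}\int_\gamma\big(w_0+w_1e_\sigma(\kappa)\big)\,ds.\tag{0.2}$$

*Every limit of minimizers on the left is a minimizer on the right.*

So the grid imposes a minimal turning radius $c\,\tau\varphi^{-3/2}$, which the original problem does not have. A turn of radius $\sigma\rho$ also uses $g(\rho)>1$ times as many corner points as it would without the grid.

**Corollary 1.** *The least perimeter of a convex polygon with vertices in $\mathbb Z^2$ and all exterior angles at most $\varphi$ is $(2\pi c+o(1))\varphi^{-3/2}$. After translation and multiplication by $\varphi^{3/2}$, the minimizing polygons converge to a circle of radius $c$.*

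Theorem 2 and Corollary 1 are proved in Section 4.

In space the limit is no longer isotropic. A two-dimensional subspace $\Pi\subset\mathbb R^d$ is **rational** if it is spanned by integer vectors. Its **height** $H(\Pi)\ge1$ is the covolume of the lattice $\Pi\cap\mathbb Z^d$. For $d=3$ this is the length of the primitive integer normal. Directions of integer vectors are also called rational. For rational unit vectors $u,u'$ put

$$D(u,u')=\inf\sum_{i=1}^k\sqrt{H(\Pi_i)}\;\angle(u_{i-1},u_i),\tag{0.3}$$

where the infimum is over finite sequences of rational directions $u=u_0,\dots,u_k=u'$ and rational planes $\Pi_i\ni u_{i-1},u_i$. For $d=2$, $D$ is the angle. For $d=3$ it extends continuously to a metric on the sphere $S^2$ (Statement 5.1).

**Theorem 3.** *Let $d\in\{2,3\}$, $\varphi\to0$ and $R\to\sigma\in(0,\infty)$. A rectifiable curve of positive length is a limit of $(\tau,\varphi)$-lines (with free endpoints and any number of turns) if and only if its unit tangent has a representative satisfying*

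$$c\,\sigma\,D\big(T(s),T(t)\big)\le|s-t|\quad\text{for all }s,t.\tag{0.4}$$

*For $d=3$ the space $(S^2,D)$ has Hausdorff dimension $12/5$. Every limit curve satisfies $T'(s)=0$ for almost all $s$ at which $T(s)$ lies in no rational plane. In particular, a $C^3$ curve with nonzero curvature and torsion at some point is not a limit.*

The proof is given in Section 5.

**Remark 0.1.** In [1] a line has exactly $n$ interior vertices, and zero angles are allowed. When $R$ is bounded, this convention gives the same limit sets in Theorems 1 and 2. Indeed, the lines constructed in Statement 1.5 have a link containing at least a constant multiple of $1/\tau\gg n$ grid points, at which extra vertices can be placed. The segment $[A,B]$ is a limit of curves approximated by such lines.

**Remark 0.2.** For $d=2$, condition (0.4) defines the paths of bounded curvature studied by Dubins [3]. Eriksson-Bique, Kirkpatrick and Polishchuk [4] note that an angle bound alone permits sharp turns, and they obtain Dubins paths as limits by also constraining the lengths of the links. Here no such constraint is imposed.

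**Remark 0.3.** The exponent $3/2$ is that of Jarník's theorem on lattice points on convex curves [5], and Statement 1.1 is an argument of the same kind. Choosing the shortest vector in each of a number of fixed sectors is the smallest denominator problem [6–8]. In Lemma 1 the choices are coupled. We treat them by the method of random lattices used in [8, 9], combined with superadditivity. The metric $D$ is an arithmetic counterpart of the random road metrics of Aldous and Kendall [10, 11], whose fractal properties are studied in [12].

## 1. Preliminary information

### 1.1. A lower bound for the length of a turn

We assume $\varphi<1$. A **chain** is a sequence of nonzero integer vectors in which consecutive terms make an angle of at most $\varphi$. A link of a $(\tau,\varphi)$-line is **complete** for a given subarc if it lies in that subarc and joins two interior vertices of the line.

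**Statement 1.1.** *Let $\tau v_1,\dots,\tau v_k$ be the complete links of a subarc of length $l$ of a $(\tau,\varphi)$-line, and let $\alpha_i=\angle(v_i,v_{i+1})$. If $\alpha_i>0$, let $H_i$ be the height of the plane spanned by $v_i,v_{i+1}$. Then*

$$\sum_{\alpha_i>0}\sqrt{H_i}\,\alpha_i\le l/R.\tag{1.1}$$

*The total turning along the subarc is at most $l/R+2\varphi$.*

***Proof.*** If $\alpha_i>0$, then $|v_i||v_{i+1}|\sin\alpha_i\ge H_i$. Hence

$$\tfrac12\big(|v_i|+|v_{i+1}|\big)\ge\sqrt{H_i/\alpha_i}\ge\sqrt{H_i}\,\alpha_i\,\varphi^{-3/2}.$$

Multiply by $\tau$ and sum. At most two turns of the subarc are not counted. □

Suppose that $\varphi\to0$, $R\to\sigma\in(0,\infty]$, and $(\tau,\varphi)$-lines converge to a curve of length $\ell>0$. We parametrize them on $[0,\ell]$ at constant speed, and this speed tends to 1. Their tangents converge in $L^1$, so Statement 1.1 gives:

$$\text{the tangents converge uniformly to a Lipschitz function }T\text{ with }|T'|\le1/\sigma.\tag{1.2}$$

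### 1.2. Lattice vectors in narrow sectors

For a lattice $\Gamma\subset\mathbb R^2$ of covolume 1, put

$$M_\varphi(\theta)=\varphi^{1/2}\min\{|v| : v\in\Gamma\setminus\{0\},\ \arg v\in[\theta,\theta+\varphi/2]\}.$$

**Statement 1.2.** *There is $C=C(\Gamma)$ such that $M_\varphi\le C\varphi^{-1/2}$ and*

$$\operatorname{meas}\{\theta\in[0,2\pi]:M_\varphi(\theta)>x\}\le Cx^{-2}\quad\text{for all }x>0.$$

*In particular, the functions $M_\varphi$ are uniformly integrable.*

***Proof.*** For large $C$, a sector of angle $\varphi/2$ and radius $C/\varphi$ contains a disc larger than the covering radius of $\Gamma$. This gives the first bound.

Put $r=x\varphi^{-1/2}$, and order the primitive vectors of length at most $r$ by argument. If $r$ is below a constant depending on $\Gamma$, so is $x$, and the second bound is trivial. We may therefore assume that neighbours make angles of at most $\pi/2$.

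Let $v,w$ be neighbours with $|v|\le|w|$ and angle $\alpha$. The triangle $0vw$ contains no other lattice point, so $|\det(v,w)|=1$. Also $|v+w|>r$, so $|w|>r/2$. Hence $\alpha\le\frac\pi2\sin\alpha\le\pi/(r|v|)$.

If $M_\varphi(\theta)>x$, then $\theta$ lies between neighbours with $\alpha>\varphi/2$, and for them $|v|<2\pi/(r\varphi)$. The measure in question is thus at most

$$\frac{2\pi}r\sum_{0<|v|<2\pi/(r\varphi)}\frac1{|v|}\le\frac C{r^2\varphi}=\frac C{x^2}.\quad\square$$

Let $\mathbb E$ denote expectation over a random plane lattice $\Lambda$ of covolume 1, distributed according to the $SL_2(\mathbb R)$-invariant probability measure. Put

$$\Lambda_\varphi(\theta)=\operatorname{diag}(\varphi^{1/2},\varphi^{-1/2})\operatorname{Rot}(-\theta)\,\Gamma.$$

We use two known results.

**Statement 1.3.** *(a)* [9, Section 5] *If $\theta$ is uniform in a fixed interval, then $\Lambda_\varphi(\theta)$ converges in distribution to $\Lambda$ as $\varphi\to0$.*

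*(b)* [6; 8, Propositions 2 and 3] *The least $x>0$ such that $(x,y)\in\Lambda$ for some $y\in[0,x]$ has expectation $c_0=16/\pi^2$.*

By invariance under shears and diagonal matrices, (b) implies the following. The least $x>0$ with $y/x$ in a given interval of length $\eta$ has expectation $c_0\eta^{-1/2}$.

### 1.3. Curves with given endpoints

**Statement 1.4.** *For $0<\Phi<\pi$ the set $\boldsymbol K(A,B,\Phi)$ is compact. It has a dense subset consisting of polygonal lines of total curvature less than $\Phi$ whose links have rational directions and span $\mathbb R^d$.*

***Proof.*** All tangents of a curve in this set lie within $\Phi/2$ of one direction, so its length is at most $|B-A|/\cos(\Phi/2)$. Compactness follows from Helly's selection theorem and the lower semicontinuity of variation.

Inscribed polygonal lines converge to the curve and have no larger total curvature [13]. If such a line is not straight, delete its vertices of zero angle and turn its first link slightly towards the second. Then restore the endpoints by a similarity close to the identity. The total curvature is now less than $\Phi$.

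Next subdivide the links and perturb the vertices so that the links span $\mathbb R^d$. Finally perturb the directions to rational ones, and restore the endpoint by changing the lengths of $d$ independent links. □

**Statement 1.5.** *Let $\varphi\to0$ and $\tau/\varphi\to0$. For each $\varphi$ let $v_0,\dots,v_m$ be a chain, $m\ge1$, and let $\sum t_iv_i=B-A$. Suppose that $t_i=\tau$ except for a bounded number of* **stretched** *indices, which include $0$ and $m$. Suppose that for these indices $|v_i|$, $t_i$ and $1/t_i$ are positive and bounded. Then, for small $\varphi$, there is a $(\tau,\varphi)$-line from $A$ to $B$ with $m+2$ interior vertices, at distance $o(1)$ from the line that starts at $A$ and has the links $t_iv_i$.*

***Proof.*** Round each stretched $t_i$ to a multiple of $\tau$, and start from the grid point nearest to $A$. All vertices are then grid points, the angles are unchanged, and the line ends within $O(\tau)$ of $B$.

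Insert a vertex at a grid point near the middle of the first link, and another near the middle of the last link. Now move the two endpoints to $A$ and $B$. Only the angles at the two new vertices change, and they are $O(\tau)=o(\varphi)$. □

## 2. Proof of Lemma 1

### 2.1. A minimization problem on a random lattice

Fix $a>0$, $b\ge0$ and an integer $q\ge3$. To a point $z=(x,y)$ with $x>0$ assign the **position** $\varphi^{-1}\arctan(\varphi y/x)$ and the **size** $(x^2+\varphi^2y^2)^{1/2}$. For $\varphi=0$ these are $y/x$ and $x$.

Call a finite set of such points **feasible** if its positions lie in $[0,q]$ and cut this interval into pieces of length at most 1. Let $F_{q,\varphi}(\Lambda)$ be the minimum of $\sum(a\cdot\text{size}+b)$ over the feasible subsets of $\Lambda$, and let $F_q=F_{q,0}$.

A vector $v\in\Gamma$ with argument $\theta+\varphi s$ becomes a point of $\Lambda_\varphi(\theta)$ with position $s$ and size $\varphi^{1/2}|v|$. Hence, for $q\varphi<\pi/2$,

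$$\varphi\,F_{q,\varphi}(\Lambda_\varphi(\theta))=\min\{aX(V)+bN(V):V\text{ is a }\varphi\text{-net on }[\theta,\theta+q\varphi]\}.\tag{2.1}$$

**Statement 2.1.** *If $\theta$ is uniform in a fixed interval, then $F_{q,\varphi}(\Lambda_\varphi(\theta))$ converges to $F_q(\Lambda)$ in distribution, and the expectations converge. The limit $\psi(a,b)=\lim_{q\to\infty}\mathbb EF_q/q$ exists and is finite.*

***Proof.*** Call $\Lambda$ **generic** if, for $\varphi=0$, no position is an integer and no two positions differ by exactly 1. These conditions exclude countably many zero sets of nonconstant analytic functions on $SL_2(\mathbb R)$. So almost every lattice is generic.

Let $\Lambda_j\to\Lambda$ with $\Lambda$ generic, and let $\varphi_j\to0$. An optimal set for $\Lambda$ stays feasible when it is carried to $\Lambda_j$, since the relevant inequalities are strict. Hence $\limsup F_{q,\varphi_j}(\Lambda_j)\le F_q(\Lambda)$.

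Since $a>0$, the optimal sets for $\Lambda_j$ then lie in a bounded region. Along a subsequence they have constant integer coordinates in converging bases, and their limit is feasible for $\Lambda$. Thus $F_{q,\varphi_j}(\Lambda_j)\to F_q(\Lambda)$. Statement 1.3(a) and the continuous mapping theorem give convergence in distribution.

Taking the shortest vector in each of $2q$ sectors of angle $\varphi/2$ shows that

$$F_{q,\varphi}(\Lambda_\varphi(\theta))\le\sum_{k=0}^{2q-1}\big(aM_\varphi(\theta+k\varphi/2)+b\big).$$

By Statement 1.2 the expectations converge, and $\mathbb EF_q=O(q)$.

A feasible set for $[0,q+q']$ splits into feasible sets for $[0,q]$ and $[q,q+q']$, which are disjoint for generic $\Lambda$. Shears shift positions and preserve the measure. Hence $\mathbb EF_{q+q'}\ge\mathbb EF_q+\mathbb EF_{q'}$, and the limit exists by Fekete's lemma. □

**Statement 2.2.** *As $\varphi\to0$, the minimum of $aX+bN$ over the $\varphi$-nets on $I$ tends to $\psi(a,b)|I|$. Moreover, for every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon,a,b$, with the following property. If the long gaps of the sets $V$ have total length at most $\eta|I|$, then*

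$$\liminf\big(aX(V)+bN(V)\big)\ge(\psi(a,b)-\varepsilon)|I|.\tag{2.2}$$

***Proof.*** Call $\theta\in I$ bad if the window $[\theta,\theta+q\varphi]$ leaves $I$ or meets a long gap of $V$. Each long gap is longer than $\varphi$, so the bad set has measure at most $q\varphi+(q+1)\eta|I|$.

For all other $\theta$, the part of $V$ in the window is a net on it. Each vector belongs to the window for a set of $\theta$ of measure at most $q\varphi$. Integrating (2.1), we obtain for every $K>0$

$$aX+bN\ge\frac1q\Big[\int_I\min\{F_{q,\varphi}(\Lambda_\varphi(\theta)),K\}\,d\theta-K\big(q\varphi+(q+1)\eta|I|\big)\Big].$$

Choose $q$ and $K$ with $\mathbb E\min\{F_q,K\}\ge q(\psi(a,b)-\varepsilon/2)$, and then choose $\eta$ small. This gives (2.2).

For the upper bound, cover $I$ by windows $[\theta_k,\theta_k+q\varphi]$ with $\theta_k=\theta_0+k(q-1)\varphi$. Every interval of length $\varphi$ lies in one window. So the union of optimal nets on the windows, restricted to $I$, is a net on $I$. Averaging over $\theta_0$ and using Statement 2.1, we find nets of cost at most $|I|\,\mathbb EF_q/(q-1)+o(1)$. Let $q\to\infty$. □

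### 2.2. The constant $c$ and the function $g$

Put

$$c=\psi(1,0),\qquad\psi(a)=\psi(a,1),\qquad g(\rho)=\sup_{a>0}\big(\psi(a)-a\rho\big).\tag{2.3}$$

The function $\psi(a)$ is concave, being a limit of minima of affine functions.

Every net has $N\ge|I|-\varphi$. In a net minimal under inclusion, any two consecutive gaps have total length greater than $\varphi$, so $N\le2|I|+2\varphi$. Hence

$$ca+1\le\psi(a)\le ca+2.$$

It follows that $1\le g\le2$ on $[c,\infty)$. There $g$ is convex, nonincreasing and lower semicontinuous, and therefore continuous. Part 1 of Lemma 1 follows at once from Statement 2.2.

**Numerical bounds.** A feasible set meets each of $q$ unit intervals, so $c\ge c_0$ by Statement 1.3(b). Conversely, let $0<\eta\le1/2$. Every closed unit interval contains one of the intervals $[k(1-\eta),k(1-\eta)+\eta]$. Choosing a point of least size in each of these gives

$$\psi(a,b)\le\frac{ac_0\eta^{-1/2}+b}{1-\eta}.\tag{2.4}$$

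With $\eta=1/3$ we get $c\le24\sqrt3/\pi^2$. With $\eta=(2c_0/\rho)^2$ and $\rho\ge3c_0$ we get $g(\rho)\le1+8c_0^2\rho^{-2}$. Inequality (2.4) also shows that $\psi(0+)=1$.

**The inequality $g>1$.** Take an optimal set for $F_q(\Lambda)$ with $b=1$. Let its sizes be $x_1,\dots,x_k$, in order of position, and let the gaps between its positions be $1-\eta_i$, where $0\le\eta_i<1$. The gaps add up to at least $q-2$, so

$$F_q\ge q-1+a\sum_{i<k}\Big(\frac{x_i+x_{i+1}}2+\frac{\eta_i}a\Big).$$

Let $Y_a(\Lambda)$ be the infimum of $(x+x')/2+\eta/a$ over pairs of points with sizes $x,x'$ and positions $s\in[0,1]$, $s+1-\eta$, where $0\le\eta<1$. Each interval $[j,j+1]$ with $0\le j\le q-3$ contains the position of a point with index $i<k$. For generic $\Lambda$ these indices are distinct. By shear invariance, $\psi(a)\ge1+a\,\mathbb EY_a$.

For generic $\Lambda$, only finitely many pairs have $x+x'$ below a given bound, and each has $\eta>0$. So $Y_a\uparrow\infty$ as $a\downarrow0$. By monotone convergence $(\psi(a)-1)/a\to\infty$, and hence $g(\rho)>1$ for all $\rho$. A convex function that exceeds 1 and tends to 1 at infinity is strictly decreasing.

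**Part 2 of Lemma 1.** Let $\psi$ be differentiable at $a$, and take nets minimizing $aX+N$. By Statement 2.2 they satisfy $a'X+N\ge(\psi(a')-o(1))|I|$ for every $a'>0$, with asymptotic equality at $a'=a$. Therefore

$$X\to\psi'(a)|I|,\qquad N\to(\psi(a)-a\psi'(a))|I|.$$

Let $\rho>c$. The function $\psi(a)-a\rho$ tends to $1<g(\rho)$ as $a\to0$ and to $-\infty$ as $a\to\infty$. So it attains its maximum at some $a_0>0$. Choose points of differentiability $a_-<a_0<a_+$. Then $\psi'(a_+)\le\rho\le\psi'(a_-)$.

Split $I$ into two intervals in proportions that make the mean of $\psi'(a_-)$ and $\psi'(a_+)$ equal to $\rho$. Use the minimizing nets for $a_-$ and $a_+$ on them. To join the nets, add two vectors of length $O(1/\varphi)$ next to the dividing point (Statement 1.2). Their cost tends to zero.

We obtain $X\to\rho|I|$. As $a_\pm\to a_0$, the limit of $N/|I|$ tends to $\psi(a_0)-a_0\rho=g(\rho)$. A diagonal choice completes the proof. □

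**Remark 2.1.** Let $p,p'$ be fixed nonparallel integer vectors in $\mathbb R^d$ that make an angle $\alpha$ and span a plane $\Pi$ of height $H$. Apply part 2 to $\Gamma=H^{-1/2}(\Pi\cap\mathbb Z^d)$, and order the net by argument. For every $\rho>c$ we obtain chains that run from $p$ to $p'$ through the angle between them and satisfy

$$\varphi^{3/2}\sum|v_i|\to\rho\sqrt H\,\alpha,\qquad\varphi\cdot(\text{number of vectors})\to g(\rho)\,\alpha.\tag{2.5}$$

## 3. Proof of Theorem 1

Fix $\Phi'\in(\Phi,\pi)$. Eventually all the sets under consideration lie in the compact set $\boldsymbol K(A,B,\Phi')$. To prove that they converge to a given set, it therefore suffices to show two things: every subsequential limit of their elements belongs to that set, and every element of that set is a limit.

Every limit of lines from $\boldsymbol P^{(n)}(A,B,\varphi)$ has total curvature at most $\Phi$.

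**Case $R\to0$.** Let $\boldsymbol L_0$ belong to the dense subset of Statement 1.4. Write its links as $t_ip_i$, with $t_i>0$ and integer vectors $p_i$, consecutive ones being nonparallel. Let $\Phi_0<\Phi$ be its total curvature, and choose $\rho$ with $g(\rho)\Phi_0<\Phi$.

Between consecutive vectors $p_i$ insert the chains of Remark 2.1, multiplied by $\tau$. Their total length is $O(R)\to0$. Since the $p_i$ span $\mathbb R^d$, changes of size $O(R)$ in the $t_i$ restore the endpoint $B$.

As $\tau/\varphi\to0$, Statement 1.5 gives $(\tau,\varphi)$-lines $\boldsymbol L\to\boldsymbol L_0$ from $A$ to $B$ with $\varphi\,m(\boldsymbol L)\to g(\rho)\Phi_0<\Phi$. So eventually $m(\boldsymbol L)\le n$. This proves that $\boldsymbol P^{(n)}_\tau\to\boldsymbol K(A,B,\Phi)$.

The set $\boldsymbol P^{(n)}$ does not depend on $\tau$ and contains $\boldsymbol P^{(n)}_{\varphi^2}$. Hence $\boldsymbol P^{(n)}\to\boldsymbol K(A,B,\Phi)$, whatever $\tau$ is.

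**Case $R\not\to0$.** Pass to a subsequence with $R\to\sigma\in(0,\infty]$. By (1.2), every limit of grid lines has a Lipschitz tangent. A line with two links and turn angle $\Phi$ belongs to $\boldsymbol K(A,B,\Phi)$ but is not such a limit. So the Hausdorff distance does not tend to zero.

If $\sigma=\infty$, then (1.2) gives $T'=0$. The only limit is then the segment $[A,B]$, which belongs to every $\boldsymbol P^{(n)}_\tau$. □

## 4. Proof of Theorem 2

**Step 1: limits of grid lines.** Let $(\tau,\varphi)$-lines $\boldsymbol L$ converge to $\gamma$. By (1.2), their direction angles, suitably lifted to $\mathbb R$, converge uniformly to a Lipschitz function $\theta$ with $\theta'=\kappa$.

Let $s<t$ with $0<|\theta(t)-\theta(s)|\le\pi$, and let $I$ be a closed interval strictly between $\theta(s)$ and $\theta(t)$. For small $\varphi$, the directions of the complete links on $[s,t]$ pass from one side of $I$ to the other in steps of at most $\varphi$. Those with directions in $I$, divided by $\tau$, form a $\varphi$-net on $I$ with $\limsup X\le(t-s)/\sigma$. By Lemma 1, $c\sigma|I|\le t-s$. Thus

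$$|\kappa|\le1/(c\sigma)\quad\text{almost everywhere}.\tag{4.1}$$

This argument uses neither the endpoints nor the number of turns.

Now let $\boldsymbol L\in\boldsymbol P^{(n)}_\tau$. Put a mass $\varphi$ at the parameter value of each interior vertex. Along a subsequence these measures converge weakly to a measure $\nu$ of total mass at most $\Phi$. Lemma 1 also gives

$$\nu([s,t])\ge|I|\,g\Big(\frac{t-s}{\sigma|I|}\Big).$$

Let $|I|\to|\theta(t)-\theta(s)|$, divide by $t-s$, and let $t\downarrow s$. By Lebesgue's differentiation theorem,

$$\nu\ge e_\sigma(\kappa)\,ds.\tag{4.2}$$

In particular $\gamma\in\boldsymbol K_\sigma(A,B,\Phi)$.

**Step 2: approximation of a given curve.** Let $\gamma\in\boldsymbol K_\sigma(A,B,\Phi)$. We construct $\boldsymbol L\in\boldsymbol P^{(n)}_\tau$ with

$$\boldsymbol L\to\gamma,\qquad\limsup\varphi\,m(\boldsymbol L)\le E_\sigma(\gamma).\tag{4.3}$$

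If $\gamma=[A,B]$, take $\boldsymbol L=\gamma$. Otherwise, by a diagonal argument, we may replace $\gamma$ by arbitrarily close curves of $\boldsymbol K_\sigma$ whose values of $E_\sigma$ exceed $E_\sigma(\gamma)$ by arbitrarily little.

*(a) We may assume that $\operatorname{ess\,sup}|\kappa|<1/(c\sigma)$ and $E_\sigma(\gamma)<\Phi$.* Some tangent of $\gamma$ is parallel to $B-A$, and the total curvature is less than $\pi$. So the two end tangents are not both perpendicular to $B-A$.

At an end where the tangent is not perpendicular, either cutting off a short piece or appending a short straight segment shortens the chord. Neither operation increases $E_\sigma$. Restore the endpoints by a similarity. Its ratio exceeds 1, so it lowers the bound on the curvature. It also strictly lowers $E_\sigma$, because $g$ is strictly decreasing and the curve is not straight.

*(b) We may also assume that $\gamma$ consists of finitely many circular arcs and segments, begins and ends with a segment, and has two nonparallel segments.* Replace $\theta$ by its piecewise linear interpolations on dyadic partitions. Their slopes obey the same bound and converge to $\kappa$ almost everywhere, so $E_\sigma$ converges. Insert short segments, and restore the endpoints by a similarity close to the identity. The strict inequalities of (a) are preserved.

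*(c) Passage to the grid.* Fix a small $\eta>0$, and cut the arcs into pieces that turn through at most $\eta$. Then $\gamma$ is described by directions $\theta_0,\dots,\theta_k$. In direction $\theta_i$ it has a segment of length $l_i\ge0$, with $l_0,l_k>0$. From $\theta_i$ to $\theta_{i+1}$ it follows an arc of radius $\sigma\rho_i$, with $\rho_i>c$.

Choose integer vectors $p_i$ with directions within $\eta$ of $\theta_i$, so close that

$$\angle(p_i,p_{i+1})=(1+O(\eta))\,|\theta_{i+1}-\theta_i|.$$

Join $p_i$ to $p_{i+1}$ by the chain of Remark 2.1 with $\rho=\rho_i$. Multiply all vectors by $\tau$, except that each $p_i$ with $l_i>0$ is stretched to length $l_i$.

By (2.5), the chain that replaces an arc has the length of that arc, up to a factor $1+O(\eta)+o(1)$. Its directions are within $O(\eta)$ of those of the arc. The resulting line is therefore at distance $O(\eta)+o(1)$ from $\gamma$, with constants depending only on $\gamma$.

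Restore the endpoint $B$ by changing the lengths of the two nonparallel segments by $O(\eta)+o(1)$. Statement 1.5 now gives $(\tau,\varphi)$-lines from $A$ to $B$ with

$$\varphi\,m(\boldsymbol L)\to\sum_ig(\rho_i)\,\angle(p_i,p_{i+1})=(1+O(\eta))E_\sigma(\gamma).$$

For small $\eta$ this limit is less than $\Phi$, so eventually $m(\boldsymbol L)\le n$. Letting $\eta\to0$ proves (4.3).

**Step 3: conclusion.** Steps 1 and 2, together with compactness as in Section 3, give the convergence of the sets.

The sets $\boldsymbol P^{(n)}_\tau$ are finite and nonempty. Denote the objective functions on the two sides of (0.2) by $f$ and $f_\sigma$. If $\boldsymbol L\to\gamma$, then $\liminf f(\boldsymbol L)\ge f_\sigma(\gamma)$ by (4.2). For the lines in (4.3), the measure $\nu$ has mass at most $E_\sigma(\gamma)$. So equality holds in (4.2), and $f(\boldsymbol L)\to f_\sigma(\gamma)$. These two facts and compactness give (0.2) and the assertion about minimizers. □

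***Proof of Corollary 1.*** Take a net on $[0,\pi]$ for $\mathbb Z^2$ with $X\to\rho\pi$, where $\rho>c$. Add the vector $(1,0)$, and then the opposites of all these vectors. Ordered by argument, they form a closed convex polygon with exterior angles at most $\varphi$ and perimeter $(2\pi\rho+o(1))\varphi^{-3/2}$.

Now multiply the minimizing polygons by $\tau=\varphi^{3/2}$, and translate them by grid vectors to pass through the origin. Their lengths are at most $2\pi c+o(1)$. By Statement 1.1 the lengths are at least $2\pi-o(1)$, and the polygons have convergent subsequences. Any limit is a closed curve of length at most $2\pi c$ whose tangent turns through $2\pi$. By (4.1) it has $|\kappa|\le1/c$. It is therefore a circle of radius $c$. □

## 5. Proof of Theorem 3

For $d=3$ we call the great circle $\Pi\cap S^2$ of a rational plane a **road** of height $H(\Pi)$, and denote it by $\Pi$ as well. The number of roads of height at most $K$ is $O(K^3)$. Two distinct roads meet only in rational directions.

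### 5.1. The metric $D$

Let $d=3$, $u\in S^2$ and $0<r\le1/2$. Let $\mu(u,r)$ be the covering radius of $\mathbb Z^3$ in the norm

$$\|x\|^2=\langle x,u\rangle^2+r^{-2}|x_\perp|^2,$$

where $x_\perp$ is the component of $x$ perpendicular to $u$.

**Statement 5.1.** *The function $D$ extends continuously to a metric on $S^2$, and*

$$\angle(u,u')\le D(u,u')\le C\,\angle(u,u')^{1/2}.\tag{5.1}$$

*For $u,u'$ on a road $\Pi$ we have $D(u,u')\le\sqrt{H(\Pi)}\,\angle(u,u')$. The open cap of radius $r$ about $u$ has $D$-diameter at most $Cr^{3/2}\mu(u,r)$.*

***Proof.*** Nonparallel integer vectors $v,w$ span a plane of height at most $|v\times w|$. Hence, for their directions,

$$D(v,w)\le(|v||w|)^{1/2}\,\angle(v,w)^{3/2}.\tag{5.2}$$

Write $\mu=\mu(u,r)$, and let $u'$ be a rational direction in the cap. For $k\ge0$ choose $v_k\in\mathbb Z^3$ with $\|v_k-2^{k+2}\mu u'\|\le\mu$. The error has Euclidean length at most $\mu$, and its component perpendicular to $u'$ is at most $2r\mu$. Thus $|v_k|\le5\cdot2^k\mu$ and $\angle(v_k,u')\le2^{-k}r$.

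By (5.2), $D(v_k,v_{k+1})\le C2^{-k/2}r^{3/2}\mu$ and $D(v_k,u')\to0$. So $D(v_0,u')\le Cr^{3/2}\mu$. The vectors $v_0$ obtained from two directions in the cap make an angle of at most $4r$, and (5.2) bounds their distance by $Cr^{3/2}\mu$ as well.

Since $\mu\le C/r$, this gives the upper bound in (5.1) for rational directions. The lower bound follows from $H\ge1$. All the assertions extend by continuity. □

**Statement 5.2.** *The space $(S^2,D)$ has Hausdorff dimension $12/5$.*

***Proof.*** *Upper bound.* By the transference theorem [14], $\mu(u,r)\le C/\mu^*$, where $\mu^*$ is the least dual norm of a nonzero integer vector $z$. This dual norm equals $(\langle z,u\rangle^2+r^2|z_\perp|^2)^{1/2}$, which is at least $\max\{|\langle z,u\rangle|,r|z|\}$. By Minkowski's theorem $\mu^*\le Cr^{2/3}$, so a minimizing vector has $|z|\le Cr^{-1/3}$.

Let $u$ range over a maximal $r$-separated subset of $S^2$. For each $z$ and $k\ge0$, at most $C/r$ of these points lie at a distance between $kr$ and $(k+1)r$ from the great circle $z^\perp$. With $p=12/5$ we obtain

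$$\sum_u\big(r^{3/2}\mu(u,r)\big)^p\le Cr^{3p/2}\sum_{0<|z|\le Cr^{-1/3}}\frac1{r\,(r|z|)^p}\le Cr^{5p/6-2}=C.$$

By Statement 5.1, the $12/5$-dimensional Hausdorff measure is finite.

*Lower bound.* Let $\varepsilon>0$ be small. The points within distance $r$ of a road of height at most $r^{-1/3+2\varepsilon}$ have total area $O(r^{6\varepsilon})$. By the Borel–Cantelli lemma, for almost every $u$ and all small $r=2^{-k}$, no such road meets the cap of radius $r$ about $u$.

Leaving this cap then costs at least $r^{5/6+\varepsilon}$ in (0.3). So the open $D$-ball of that radius about $u$ has area $O(r^2)$. By the mass distribution principle, the dimension is at least $2/(5/6+\varepsilon)$. □

### 5.2. Sufficiency of condition (0.4)

Let $d\in\{2,3\}$, and let $\gamma$ satisfy (0.4). Divide its parameter interval into equal parts of small length $\varepsilon$ by points $s_i$. Choose integer vectors $p_i$ with $D(p_i,T(s_i))\le\varepsilon^2$.

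Join $p_i$ to $p_{i+1}$ by a finite sequence as in (0.3), of cost at most $\varepsilon/(c\sigma)+3\varepsilon^2$. By (5.1), all directions along it are within $O(\varepsilon)$ of $T(s_i)$. Replace each arc of the sequence by the chain of Remark 2.1 with $\rho=c+\varepsilon$, and multiply by $\tau$.

By (2.5), the $i$-th block has length at most $\varepsilon+O(\varepsilon^2)+o(1)$. If it is shorter than $\varepsilon$, bring its length to $\varepsilon+o(1)$ by replacing $p_i$ with an integer multiple of $p_i$. Starting from the grid point nearest to $\gamma(0)$, we obtain $(\tau,\varphi)$-lines at distance $O(\varepsilon)+o(1)$ from $\gamma$. A diagonal choice finishes the construction.

### 5.3. Necessity of condition (0.4)

For $d=2$ this is (4.1). Let $d=3$, and let $(\tau,\varphi)$-lines converge to $\gamma$. By (1.1), (1.2) and the continuity of $D$,

$$\sigma D(T(s),T(t))\le|s-t|.$$

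It remains to gain the factor $c$.

We use Kirchheim's differentiation theorem for Lipschitz maps into metric spaces [15, Theorem 2]. It gives, for almost every $s$, a number $\lambda(s)\ge0$ such that

$$D(T(s_1),T(s_2))=\lambda(s)|s_1-s_2|+o(|s_1-s|+|s_2-s|).\tag{5.3}$$

The Lipschitz function $t\mapsto D(T(s),T(t))$ has derivative at most $\lambda(t)$ in absolute value almost everywhere. So it suffices to prove that $\lambda\le1/(c\sigma)$ almost everywhere. Let $Z$ be the set of $s$ for which $T(s)$ lies on a road.

**Statement 5.3.** *For almost every $s\notin Z$ we have $T'(s)=0$. For almost every $s\in Z$ and every road $\Pi$ through $T(s)$, the vector $T'(s)$ is tangent to $\Pi$ and*

$$c\sigma\sqrt{H(\Pi)}\,|T'(s)|\le1.\tag{5.4}$$

*Consequently $\lambda\le1/(c\sigma)$ almost everywhere on $Z$.*

***Proof.*** Consider only points at which $T$ is differentiable. If $s\notin Z$, then for every $K$ some neighbourhood of $T(s)$ meets no road of height at most $K$. By (1.1) and (1.2), $|T'(s)|\le1/(\sigma\sqrt K)$. Hence $T'(s)=0$.

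There are countably many roads and countably many rational directions. On the preimage of a road, $T'$ is almost everywhere tangent to it. On the preimage of a point, $T'=0$ almost everywhere. To prove (5.4) we may therefore assume that $T(s)$ lies on exactly one road $\Pi$, and that $T'(s)\ne0$ is tangent to it.

Fix a small $\varepsilon>0$, take $\eta$ from Statement 2.2 for $(a,b)=(1,0)$, and choose $K$ with

$$3/(\sigma\sqrt K)\le\eta(1-\varepsilon)|T'(s)|.$$

Take a small cap about $T(s)$ that meets no other road of height at most $K$, and on which the longitude along the equator $\Pi$ is 2-Lipschitz. Take $t>s$ so close to $s$ that two conditions hold. First, $T([s,t])$ lies inside the cap. Second, there is a closed interval $I$, strictly between the longitudes of $T(s)$ and $T(t)$, with

$$|I|\ge(1-\varepsilon)|T'(s)|(t-s).$$

Consider the chain of complete links on $[s,t]$. For small $\varphi$ its longitudes pass from one side of $I$ to the other. Let $V$ consist of its vectors that lie in $\Pi$ and have longitudes in $I$.

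A step between two vectors of $\Pi$ has length at most $\varphi$, so it cannot enter a long gap of $V$. Hence the long gaps are covered by the other steps. Each of these, if nonzero, spans a plane of height greater than $K$. By (1.1), the total length of the long gaps is, for small $\varphi$, at most

$$3(t-s)/(\sigma\sqrt K)\le\eta|I|.$$

Apply (2.2) to $H(\Pi)^{-1/2}V$. It gives

$$(t-s)/\sigma\ge\sqrt{H(\Pi)}\,(c-\varepsilon)|I|.$$

Letting $\varepsilon\to0$ proves (5.4).

Finally, almost every $s\in Z$ is an accumulation point of the preimage of a road $\Pi$ through $T(s)$. At such a point, Statement 5.1 and (5.3) give $\lambda(s)\le\sqrt{H(\Pi)}\,|T'(s)|$. □

Outside $Z$ the ordinary derivative of $T$ vanishes. We must still exclude the possibility that $T$ covers a positive $D$-length there, through infinitely many slow roads.

**Statement 5.4.** *We have $\lambda=0$ almost everywhere outside $Z$.*

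***Proof.*** Suppose not. Then there are $\beta>0$ and a set $W$ of positive measure, disjoint from $Z$, on which $\lambda>4\beta$. We may assume that $W$ lies in an interval $J_0$ on which $T$ stays within $1/10$ of a fixed point.

Project the cap of radius $1/2$ about this point centrally onto the tangent plane. The projection is 2-bi-Lipschitz and takes roads to straight lines. Let $x(s)$ be the image of $T(s)$. For a road $\Pi$ meeting the cap, let $e(\Pi)$ be a vector of length $H(\Pi)^{-1/2}$ parallel to its image. Below, $C$ denotes constants that are independent of $\eta$ and $J$. Statements 5.1 and 5.3 give two facts.

- A displacement $t\,e(\Pi)$ along $\Pi$ within the cap has $D$-length at most $C|t|$.
- Almost everywhere outside $Z$ we have $x'=0$. Almost everywhere on $Z$ we have $x'=t\,e(\Pi)$, with $|t|\le C$ and $\Pi$ passing through $T(s)$.

For a closed interval $J\subset J_0$ put

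$$\Delta(J)=\sup\big\{|\det(e(\Pi),e(\Pi'))|:\ \Pi\text{ and }\Pi'\text{ meet }T(J)\big\}\le1,$$

with $\Delta(J)=0$ if no road meets $T(J)$. Fix a small $\eta>0$, and call $J$ **good** if $|J\cap Z|\le\eta|J|$ and

$$D(T(s_1),T(s_2))\ge\beta|J|\quad\text{whenever }s_1,s_2\in J,\ |s_1-s_2|\ge|J|/4.\tag{5.5}$$

By (5.3) and Lebesgue's density theorem, for almost every $s\in W$ all sufficiently short intervals containing $s$ are good. The auxiliary points used below lie within $C\eta|J|$ of $x(J)$, and hence in the image of the cap.

*(a) A good interval satisfies $\Delta(J)\ge c_1|J|^2$, where $c_1>0$ does not depend on $J$.*

The map $T$ is not constant on $J$, so some road meets $T(J)$. Let $\Pi$ be one of least height, and put $y=|e(\Pi)|$. Let $y_\perp\le y$ be the supremum of the components perpendicular to $e(\Pi)$ of the vectors $e(\Pi')$, over the roads $\Pi'$ meeting $T(J)$.

The two ends of $x(J)$ are within $C\eta|J|y_\perp$ of the line of $\Pi$. Their projections onto this line are at most $C\eta|J|y$ apart. By (5.1) and (5.5),

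$$\beta|J|\le C(\eta|J|y_\perp)^{1/2}+C\eta|J|.$$

For small $\eta$ this forces $y_\perp\ge\sqrt{c_1}\,|J|$. Since $\Delta(J)\ge y\,y_\perp$, (a) follows.

*(b) At least two of the four quarters $J'$ of a good interval satisfy $\Delta(J')<4^{-5}\Delta(J)$.*

Otherwise two nonadjacent quarters violate this inequality. Choose vectors $e_1,e_1'$ of roads for the first quarter, and $e_2,e_2'$ for the second, such that both pairs have determinants at least $\frac12\,4^{-5}\Delta(J)$ in absolute value. We have the identity

$$\det(e_1,e_1')\det(e_2,e_2')=\det(e_1,e_2)\det(e_1',e_2')-\det(e_1,e_2')\det(e_1',e_2).$$

So one of the four determinants on the right, say $\det(e_1,e_2)$, is at least $4^{-6}\Delta(J)$ in absolute value. The corresponding roads pass through points $T(s_1)$ and $T(s_2)$ with $|s_1-s_2|\ge|J|/4$.

Write $x(s_2)-x(s_1)=t_1e_1+t_2e_2$. Integrating $x'$, we get

$$|\det(x(s_2)-x(s_1),e_i)|\le C\eta|J|\,\Delta(J),\qquad i=1,2.$$

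By Cramer's rule, $|t_1|,|t_2|\le C\eta|J|$. Travelling along the first road to the intersection and then along the second gives $D(T(s_1),T(s_2))\le C\eta|J|$. For small $\eta$ this contradicts (5.5).

*(c) Conclusion.*

Divide $J_0$ repeatedly into quarters. In each interval obtained, mark exactly two quarters. If the interval is good, choose them to satisfy the inequality of (b). Let $J_k(s)$ be the interval of generation $k$ that contains $s$.

By the strong law of large numbers, for almost every $s$ the number of marked intervals among $J_1(s),\dots,J_k(s)$ is $k/2+o(k)$. The function $\Delta$ does not increase on passing to a subinterval. So for almost every $s\in W$,

$$\Delta(J_k(s))\le4^{-5k/2+o(k)}.$$

But (a) gives $\Delta(J_k(s))\ge c_1|J_0|^2\,4^{-2k}$ for all large $k$. This is a contradiction. □

Statements 5.3 and 5.4 prove (0.4).

Finally, suppose that a $C^3$ curve has nonzero curvature and torsion at some point. Near this point $T,T',T''$ are linearly independent. So for each $z\ne0$ the zeros of $\langle z,T\rangle$ there are isolated. Hence $Z$ is countable near the point, while $T'\ne0$. By Statement 5.3 the curve is not a limit. Theorem 3 is proved. □

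## 6. Conclusion.

We summarize the results.

1. For $\varphi\to0$ and $n\varphi\to\Phi\in(0,\pi)$, the grid method approximates the whole set of admissible lines exactly when $\tau=o(\varphi^{3/2})$. This holds in every dimension $d\ge2$ (Theorem 1).

2. In the plane, at the critical step, the method solves a different problem in the limit. That problem has the minimal turning radius $c\sigma$ and the integral constraint $E_\sigma\le\Phi$, and it does not depend on the orientation of the grid (Theorem 2). The constant $c$ and the function $g$ are given by a minimization problem on a random lattice (Lemma 1).

3. In three dimensions, at the critical step, with free endpoints and any number of turns, the limit curves are characterized by a Lipschitz condition in the metric $D$. This metric has Hausdorff dimension $12/5$ (Theorem 3).

We have not found a closed formula for $c$ or the exact order of $g(\rho)-1$. Nor have we determined the critical limit for $d\ge4$, or for $d=3$ with a bound on the number of turns.
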